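# Optimal Methods for Robust Optimization Under Affine Uncertainty: Randomization Cannot Beat the Interior Point Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust counterpart of an SVM with an uncertain kernel matrix belongs to a class of saddle point problems that are affine in $L$ nonnegative coefficients. First-order methods solve such problems to accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps, and Interior Point (IP) methods in $O(\sqrt L\ln(1/\varepsilon))$ steps. We prove that both counts are optimal for this class when the nominal problem is a black box. The lower bound applies to every randomized method, with unlimited computation between steps. A step may solve the saddle point problem exactly, with arbitrary convex constraints on any half of the coefficients and arbitrary separable quadratic penalties on the others. The number of steps required is $\Theta(\varepsilon^{-1/2})$ for $\varepsilon\ge 1/L$, and $\Theta(\sqrt L\ln(1/\varepsilon))$ for $\exp(-\sqrt L)\le\varepsilon\le L^{-2}$. The proof uses an explicit distribution of conic quadratic problems that does not depend on the method.

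**Keywords:** robust optimization, saddle point problems, interior point methods, oracle complexity, randomized algorithms

## 1. Introduction

The robust Support Vector Machine (SVM) of Ben-Tal et al. (2012) is trained by solving

$$\min_{x\in X}\ \max_{\alpha\in\mathcal A}\ \mathbf 1^\top\alpha-\tfrac12\alpha^\top\Big(\bar Q+\sum_{l=1}^Lx_lQ_l\Big)\alpha,\qquad X=\{x\in\mathbb R^L: x\ge0,\ \|x\|\le1\}.$$

Here $\mathcal A$ is the dual SVM domain, $\bar Q$ and $Q_l$ are kernel matrices signed by the labels, and $x$ is the vector of uncertain coefficients. Their algorithm, called FSS, applies to the general problem

$$\min_{x\in X}f(x),\qquad f(x)=\max_{y\in Y}\ \{x^\top a(y)+g(y)\}, \tag{1}$$

where the saddle function is smooth and strongly concave in $y$. The inner maximization is the *nominal problem*. FSS has error $O(1/T^2)$ after $T$ steps. It was proposed as an alternative to IP methods, which halve the error every $O(\sqrt L)$ steps when there are $L$ inequality constraints (Renegar, 1988).

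This leaves open whether some third method needs fewer steps than both. Lower bounds for first-order methods do not decide the question, because an IP step is more powerful than a gradient step. Lower bounds on following the central path do not decide it either, because a method need not follow that path. A method may also use randomness, which has led to improved IP bounds for linear programs (Lee and Sidford, 2019).

In this paper we answer the question in an oracle model that contains gradient steps, exact proximal steps in any diagonal metric, and exact working set steps. Up to about $\sqrt L$ steps, no randomized method improves on the rate $1/T^2$. After that, and up to about $L$ steps, no randomized method improves on the rate $\exp(-O(T/\sqrt L))$. The matching algorithms are known. Our contribution is the lower bound.

Section 2 describes the steps that the model should contain, and Section 3 reviews earlier bounds. Section 4 states the model and the main theorem. Section 5 constructs the hard problems, and Section 6 gives the matching algorithms. The longer proofs are in the appendices.

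### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_l$, and $\mathbf 1$ is the all-ones vector. The vector $u_-$ has entries $\max(-u_l,0)$, and $u_J$ is the restriction of $u$ to an index set $J$. The Euclidean projection onto $Y$ is $\Pi_Y$. We write $\Delta_\tau$ for the set of probability sequences $(\lambda_1,\lambda_2,\dots)$ that vanish after position $\tau$.

## 2. Motivation: The Subproblems Solved by Existing Methods

Many methods for (1) repeatedly minimize $f+\Psi$, where $\Psi$ is a simple substitute for the constraint $x\in X$.

- *Nominal solves.* If $\Psi$ is the indicator function of a point, the step returns $f$ and its gradient there. Wrapper methods for kernel learning (Rakotomamonjy et al., 2008) and oracle-based robust optimization (Ben-Tal et al., 2015) use steps of this kind.
- *Augmented Lagrangian steps.* Here $\Psi(x)=\sum_l(x_l-\bar x_l)^2/(2h_l)$, with penalty parameters $h_l$ that may change at every step (Rockafellar, 1976).
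- *IP steps.* Here $\Psi$ is the second-order expansion of a multiple of $-\sum_l\ln x_l$. For quadratic $f$ this is the usual Newton step. For general $f$ it is the proximal Newton step of Tran-Dinh et al. (2014).
- *Working set steps.* The coefficients in a set $J$ are optimized subject to their true constraints, and the others are held fixed. Constraint generation (Mutapcic and Boyd, 2009) is an example.

We allow a method to combine all four in one step, and to choose their parameters adaptively and at random.

## 3. Related Work

For bilinear saddle point problems, Nemirovski (1992) and Ouyang and Xu (2021) proved tight lower bounds for methods based on matrix-vector products. Kornowski and Shamir (2024) and Karmarkar et al. (2026) determined the deterministic complexity of matrix games in that model, up to logarithms. Dereziński et al. (2026) treated randomized methods for linear systems. Woodworth and Srebro (2016) allowed Euclidean proximal steps on the terms of a finite sum, and Carmon et al. (2020) allowed exact minimization over small Euclidean balls. None of these models lets the method change the metric of an exact step, which is what an IP method does.

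A second line of work concerns IP methods themselves. Every self-concordant barrier for $\mathbb R_+^L$ has parameter at least $L$ (Nesterov and Nemirovskii, 1994). Todd and Ye (1996) and Deza et al. (2008) constructed linear programs on which certain families of IP methods need polynomially many iterations. These results constrain particular algorithms. Other uses of the same steps can do better on related problems: reweighted least squares beats the square-root count for approximate maximum flow (Christiano et al., 2011) and for $\ell_p$ regression (see Ene et al., 2025).

We know of no published lower bound that matches the IP count and applies to arbitrary randomized methods.

Our construction borrows three ideas. Telescoping chains are standard in the matrix-vector bounds above. Hiding the later pieces of a maximum behind decreasing offsets goes back to Nemirovski (1994). Hiding unexplored directions behind a round "wall" is due to Bubeck et al. (2019). What is new is a chain that an exact step cannot traverse in any diagonal metric, together with a wall that hides it in dimension only quadratic in the number of links per halving of the error.

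## 4. An Oracle Model for Affine Uncertainty

### 4.1 Assumptions

Let $\mathcal F_L$ be the class of functions $f:\mathbb R^L\to\mathbb R$ with the following properties.

**A.1.** $f$ is convex, $\nabla f$ is 1-Lipschitz, and $\|\nabla f(0)\|\le1$.

**A.2.** The minimum $f_*$ of $f$ over $\mathbb R^L_+$ is attained at a point $x_*\in X$.

The constants fix the scale. By A.2, $f_*$ is the optimal value of (1), and the difficulty comes from the $L$ sign constraints. An active norm bound is reduced to this case by including its Lagrangian term in $f$, at the cost of a search over one multiplier.

### 4.2 The Oracle

A *model* is a function

$$\Psi(x)=\psi(x_J)+\sum_{l\notin J}\psi_l(x_l),\qquad |J|\le L/2. \tag{2}$$

Here $\psi$ is any closed proper convex function. Each $\psi_l$ is a convex polynomial of degree at most two, or the indicator function of a point.

Given a model, the oracle returns an exact minimizer $x$ of $f+\Psi$, together with $f(x)$ and $\nabla f(x)$, or reports that there is no minimizer. A method may use arbitrary computation and randomness between calls.

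Let $\mathrm{Compl}(L,\varepsilon)$ be the least $T$ for which some method, making at most $T$ calls, estimates $f_*$ within $\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal F_L$. An $\varepsilon$-minimizer gives such an estimate after one more call, so the lower bounds also apply to finding one.

### 4.3 Main Result

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds for all $L\ge1$ and $0<\varepsilon\le1/2$.*

*(i) If $\varepsilon\ge1/L$, then*

$$c\,\varepsilon^{-1/2}\le \mathrm{Compl}(L,\varepsilon)\le C\,\varepsilon^{-1/2}.$$

*(ii) If $\exp(-\sqrt L)\le\varepsilon\le1/L$, then*

$$c\sqrt L\Big(1+\ln\frac1{L\varepsilon}\Big)\le \mathrm{Compl}(L,\varepsilon)\le C\sqrt L\,\ln\frac1\varepsilon .$$

*In particular, $\mathrm{Compl}(L,\varepsilon)=\Theta(\sqrt L\ln(1/\varepsilon))$ for $\exp(-\sqrt L)\le\varepsilon\le L^{-2}$. The upper bounds are attained by deterministic methods with $J=\emptyset$.*

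Thus, in the two ranges where the bounds match, randomization and the exact enforcement of half of the constraints at every step together save at most a constant factor.

## 5. A Hard Class of Convex-Concave Saddle Point Problems

We construct two random convex sets. One meets the nonnegative orthant and the other does not, but they are hard to tell apart.

### 5.1 Construction

Fix a real number $\nu$ and an integer $n$ with

$$10^5L^{-1/2}\le\nu\le10^{-4},\qquad 1/\nu\le n\le L/8. \tag{3}$$

Let $q_t=(1-\nu)^t$. We will use

$$\nu\sum_{s\ge t}q_s=q_t,\qquad \sum_{s\ge1}q_s^4\le\frac1{4\nu}. \tag{4}$$

Draw $i_1,j_1,\dots,i_n,j_n$ uniformly without replacement from $\{1,\dots,L\}$. Define the chain

$$z_t=2\sum_{s<t}q_s^2e_{i_s}+q_t^2(e_{i_t}-e_{j_t})\quad(t\le n),\qquad z_{n+1}=2\sum_{s\le n}q_s^2e_{i_s}.$$

For $\lambda\in\Delta_{n+1}$ put $m_t(\lambda)=\sum_{s\le t}\lambda_s$ and

$$r(\lambda)=\nu\sum_{t=1}^\infty q_t\sqrt{m_t(\lambda)},\qquad B_t(\lambda)=\frac\nu2\sum_{s\le t}q_s\sum_{k\le s}\lambda_kq_k^3 .$$

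For $1\le\tau\le n+1$, let $Y_\tau$ consist of the points $\sum_t\lambda_tz_t+w$ with $\lambda\in\Delta_\tau$ and

$$\|w\|\le r(\lambda)^2, \tag{5}$$

$$A_t(w):=\sum_{s\le t}q_s^2\big(|w_{i_s}|+|w_{j_s}|\big)\le B_t(\lambda),\qquad 1\le t\le\min(\tau,n). \tag{6}$$

The function $r^2$ is a positive combination of the geometric means $\sqrt{m_sm_t}$, so it is concave. Each $B_t$ is linear. Hence $Y_\tau$ is compact, convex and conic quadratic representable. For $\tau\le n$ it depends only on the first $\tau$ pairs $(i_t,j_t)$. Also $Y_n\subset Y_{n+1}$.

The parts of the construction have the following roles. Moving along the chain removes the deficit in coordinate $j_t$ and increases the surplus in coordinate $i_t$. The orthant allows any surplus, but a quadratic penalty charges for it. The movement therefore stops when $i_t$ has a larger weight than $j_t$, which happens with constant probability. The ball (5) shrinks along the chain and so hides the later links. The constraints (6) prevent the ball from cancelling the deficits.

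**Lemma 2** *The following hold for every choice of the indices.*

*(a) The point $z_{n+1}\in Y_{n+1}$ is nonnegative, and $\|z_{n+1}\|^2\le1/\nu$.*

*(b) Every $u\in Y_n$ satisfies $\|u_-\|^2\ge\nu q_n^8$.*

*(c) Some $\bar z\in Y_n$ satisfies $\|\bar z\|^2\le1/\nu$ and $\|\bar z_-\|^2\le\nu/4$.*

**Proof** By (4), $\|z_t\|^2\le1/\nu$ for all $t$, which gives (a).

For $\lambda\in\Delta_n$, (4) gives $B_n(\lambda)\le\frac12\sum_k\lambda_kq_k^4$. Hence every $u\in Y_n$ satisfies

$$\sum_{t\le n}q_t^2u_{j_t}\le-\sum_t\lambda_tq_t^4+B_n(\lambda)\le-\tfrac12q_n^4 .$$

The Cauchy–Schwarz inequality and (4) give (b).

For (c), take $\bar z=\frac1n\sum_{t\le n}z_t$. Then $\|\bar z_-\|^2\le1/(4\nu n^2)\le\nu/4$. ■

### 5.2 Indistinguishability

A *probe* is a differentiable, strictly convex function on $\mathbb R^L$ of the form

$$\Phi(u)=\chi(u_J)+\sum_{l\notin J}\big(\tfrac12d_lu_l^2-b_lu_l\big),\qquad |J|\le L/2,\quad d_l>0.$$

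Its *answer* on a compact convex set is its minimizer over that set.

**Proposition 3** *Assume (3). Any deterministic method that makes at most $n/50$ adaptive probes receives the same answers on $Y_n$ and on $Y_{n+1}$ with probability at least $0.98$.*

**Proof** See Appendix A. ■

### 5.3 Application to the Lower Bounds of Theorem 1

Put $Q=q_n^8$ and $\eta=\nu^2Q/2$. For $Y\in\{Y_n,Y_{n+1}\}$ define

$$F_Y(x)=\max_{u\in Y}\big\{x^\top u-\tfrac12\|u\|^2\big\}+\tfrac\eta2\|x\|^2 .$$

Its gradient $\Pi_Y(x)+\eta x$ is 2-Lipschitz.

*One oracle call is one probe.* Given a model $\Psi$, let $\Omega=\Psi+\frac\eta2\|\cdot\|^2$. This function is strongly convex, so its conjugate $\Omega^*$ is finite and differentiable. Outside $J$, the conjugate is a sum of univariate convex polynomials of degree at most two. Therefore

$$\Phi(u)=\tfrac12\|u\|^2+\Omega^*(-u)$$

is a probe. Let $u$ be its answer on $Y$, and let $x=\nabla\Omega^*(-u)$. The vector $x-u=-\nabla\Phi(u)$ is normal to $Y$ at $u$, so $u=\Pi_Y(x)$. Also $-u\in\partial\Omega(x)$. Hence $x$ is the unique minimizer of $F_Y+\Psi$. The quantities $x$, $F_Y(x)$ and $\nabla F_Y(x)$ are all determined by $u$ and $\Psi$.

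*The optimal values differ.* By minimax duality,

$$\mathrm{Opt}(Y):=\min_{x\ge0}F_Y(x)=-\min_{u\in Y}\Big\{\tfrac12\|u\|^2+\tfrac1{2\eta}\|u_-\|^2\Big\}.$$

Lemma 2 gives

$$\mathrm{Opt}(Y_{n+1})\ge-\frac1{2\nu},\qquad -\frac1{\nu Q}\le \mathrm{Opt}(Y_n)\le-\frac1\nu .$$

*Normalization.* Since $F_Y(0)\le0$, strong convexity shows that the minimizer $x$ over the orthant satisfies $\frac\eta2\|x\|^2\le1/(\nu Q)$. Thus $\|x\|^2\le R^2:=4/(\nu^3Q^2)$. Moreover $\|\nabla F_Y(0)\|\le\nu^{-1/2}$ by Lemma 2(c). It follows that

$$f_Y(x)=\frac{F_Y(Rx)}{2R^2}$$

belongs to $\mathcal F_L$. This rescaling maps models to models. The optimal values of the two functions $f_Y$ differ by at least

$$\frac1{4\nu R^2}=\frac{\nu^2q_n^{16}}{16}\ge\frac{\nu^2}{16}\exp(-17\nu n).$$

Since $\nu n\ge1$, this gap exceeds $2\varepsilon$ whenever

$$\varepsilon\le\nu^2\exp(-21\nu n). \tag{7}$$

Consider a randomized method with at most $n/50$ calls, and fix its random seed. By Proposition 3, with probability at least $0.98$ it gives the same estimate for the two functions, and is then wrong on at least one. Averaged over the seed and the indices, its two success probabilities sum to at most $1.02<4/3$. Therefore (3) and (7) imply

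$$\mathrm{Compl}(L,\varepsilon)>n/50 .$$

*Choice of parameters.* Adding a constant to $f$ shows that at least one call is always needed. By decreasing $c$, we may thus assume that $1/\varepsilon$ in (i), and $L$ in (ii), exceed any given absolute constant.

For (i), take $n=\lfloor10^{-5}\varepsilon^{-1/2}\rfloor$ and $\nu=1/n$. Then (3) holds, and (7) follows from $\exp(21)<10^{10}$.

For (ii), let $\ell=\ln(1/(L\varepsilon))\in[0,\sqrt L]$, and take

$$\nu=10^5/\sqrt L,\qquad n=\lceil(1+\ell/21)/\nu\rceil .$$

Then (3) holds and $21\nu n\le22+\ell$. Condition (7) follows from $\exp(22)<10^{10}$. This proves both lower bounds. ■

### 5.4 Remarks

The hard functions have the form (1) with a known saddle function:

$$f_Y(x)=\max_{u\in Y/(\sqrt2R),\ u'\in\mathbb R^L}\Big\{\tfrac1{\sqrt2}\,x^\top(u+\sqrt\eta\,u')-\tfrac12\|u\|^2-\tfrac12\|u'\|^2\Big\}.$$

This function is affine in $x$ and strongly concave with modulus 1, and its partial gradients have Lipschitz constants at most 1. It therefore satisfies the assumptions of FSS. The Euclidean version of FSS accesses the domain only by projections, and these are probes. Its rate $1/T^2$ thus cannot be improved for $T\le c\sqrt L$, even if the projections are replaced by arbitrary probes.

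The square root in the definition of $r$ is what allows the full factor $\ln(1/\varepsilon)$. The radius of the ball at an answer depends on the hidden indices and ranges over about $\ln(1/\varepsilon)$ scales. With the square root, a larger radius also makes movement along the chain more costly. The union bound over these scales then becomes a geometric series (Lemma 6).

## 6. Matching Algorithms

For Theorem 1(i), run the projected fast gradient method from the origin. Under A.1–2 its error after $T$ gradient evaluations is at most $2/(T+1)^2$ (Nesterov, 1983; Beck and Teboulle, 2009).

For Theorem 1(ii), we use a version of the proximal path-following scheme of Tran-Dinh et al. (2014). For $x>0$ let

$$\omega(x)=\frac L2\|x\|^2-\sum_l\ln x_l,\qquad \|h\|_x^2=\sum_l(L+x_l^{-2})h_l^2 .$$

1. *Initialization:* set $x^0=\mathbf 1/\sqrt L$ and $t_0=\sqrt L/6$.
2. *Step $k=0,1,\dots$:* set $t_{k+1}=\big(1+\frac1{17\sqrt L}\big)t_k$ and

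$$x^{k+1}=\operatorname*{argmin}_{x\in\mathbb R^L}\Big\{t_{k+1}f(x)+\nabla\omega(x^k)^\top x+\tfrac12\|x-x^k\|_{x^k}^2\Big\}.$$

Each step is one oracle call with $J=\emptyset$.

**Proposition 4** *For every $f\in\mathcal F_L$ and $k\ge0$, we have $x^k>0$ and $f(x^k)-f_*\le2L/t_k$.*

**Proof** See Appendix B. ■

Accuracy $\varepsilon$ is therefore reached in $O(\sqrt L\ln(12\sqrt L/\varepsilon))$ calls. For $\varepsilon\le\min(1/L,1/2)$ this is $O(\sqrt L\ln(1/\varepsilon))$, which completes the proof of Theorem 1.

## 7. Conclusion

We have shown that first-order and IP methods are each optimal, in their own range of accuracy, for black-box saddle point problems that are affine in $L$ nonnegative coefficients. This remains true against randomized methods with exact steps of the form (2).

The result has limits.

- It counts oracle calls. The hard domains are conic quadratic sets, so it is not a running time bound for explicitly given SVMs or linear programs.
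- The penalty outside the working set must be separable. Arbitrary dense metrics remain open.
- For $L^{-2}<\varepsilon<1/L$ the bounds may differ by a factor $O(\ln L)$. For $\varepsilon<\exp(-\sqrt L)$ we obtain only $\Omega(L)$.
- The constants have not been optimized and are far from practical values.

## Appendix A. Proofs for the Lower Bound

### A.1 A Stopping Lemma

Fix $\tau\le n$ and a probe $\Phi$. Let $u=\sum_t\lambda_tz_t+w$ be its answer on $Y_\tau$, where $\lambda\in\Delta_\tau$ and $(\lambda,w)$ satisfies (5) and (6). Put $v=-\nabla\Phi(u)$. Then $u$ maximizes $v^\top u'$ over $u'\in Y_\tau$.

The constraints (5) and (6) hold strictly when $\lambda_1=1$ and $w=0$. Hence they have multipliers $N\ge0$ and $\mu_1,\dots,\mu_\tau\ge0$, satisfying complementary slackness, such that $\lambda$ maximizes

$$G(\lambda')=\sum_t\lambda'_t\,v^\top z_t+Nr(\lambda')^2+\sum_{t\le\tau}\mu_tB_t(\lambda')$$

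over $\Delta_\tau$, and $w$ maximizes

$$\tilde G(w')=v^\top w'-N\|w'\|-\sum_{t\le\tau}\mu_tA_t(w')$$

over $\mathbb R^L$. We fix one choice of $\lambda$, $w$ and the multipliers, depending only on $\Phi$ and the first $\tau$ pairs. Write

$$r=r(\lambda),\quad \xi=\frac w{r^2},\quad \beta=\frac{\nu r}{250\,q_\tau},\quad \mu=\mu_\tau q_\tau^2,\quad i=i_\tau,\quad j=j_\tau .$$

By (4) and (5), $q_\tau\le r\le1$ and $\|\xi\|\le1$. If $N>0$, then $\|\xi\|=1$. The optimality of $w$ therefore gives

$$\begin{aligned}v_l&=N\xi_l&&\text{for $l$ outside the first $\tau$ pairs},\\ v_l&=N\xi_l+\mu\sigma_l&&\text{for }l\in\{i,j\},\end{aligned} \tag{8}$$

where $\sigma_l\in[-1,1]$ is a subgradient of the absolute value at $\xi_l$.

Let $l_1,l_2,\dots$ denote the later indices $i_{\tau+1},j_{\tau+1},\dots,i_n,j_n$, in this order.

**Lemma 5** *Suppose that*

$$i,j\notin J,\qquad d_i\ge d_j,\qquad |b_l|\le\beta(N+d_lr^2)\ \text{ for }l\in\{i,j\}, \tag{9}$$

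*and that*

$$\sum_{h\le k}|\xi_{l_h}|\le\frac{\nu k}{108}\qquad\text{for }1\le k\le2(n-\tau). \tag{10}$$

*Then $u$ is the answer to $\Phi$ on both $Y_n$ and $Y_{n+1}$.*

**Proof** *Step 1: the increments of $B_t$.* Define $\gamma>0$ by $\gamma^3=\sum_k\lambda_kq_k^3$. Since $m_t(\lambda)q_t^3\le\gamma^3$,

$$r\le\nu\sum_{t:\,q_t\le\gamma}q_t+\nu\gamma^{3/2}\sum_{t:\,q_t>\gamma}q_t^{-1/2}\le\gamma+\frac{\nu\gamma}{1-\sqrt{1-\nu}}\le3\gamma .$$

Consequently, with $B_0=0$,

$$B_t(\lambda)-B_{t-1}(\lambda)=\tfrac\nu2q_t\gamma^3\ge\tfrac\nu{54}\,q_tr^3\qquad(\tau\le t\le n). \tag{11}$$

*Step 2: the bound $v_i+v_j\le2\beta N$.* Put $a=\lambda_\tau q_\tau^2$, so that $u_i=a+r^2\xi_i$ and $u_j=-a+r^2\xi_j$. Outside $J$ we have $v_l=b_l-d_lu_l$. Thus (8) becomes

$$(N+d_ir^2)\xi_i+\mu\sigma_i=b_i-d_ia,\qquad (N+d_jr^2)\xi_j+\mu\sigma_j=b_j+d_ja .$$

These equations say that $(N+d_lr^2)\xi_l$ is obtained from the right-hand side by the map $s\mapsto\operatorname{sign}(s)\max(|s|-\mu,0)$, which is 1-Lipschitz. Define

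$$\varphi(d)=\frac{\max(da-\mu,0)}{N+dr^2}.$$

By (9),

$$|\xi_i+\varphi(d_i)|\le\beta,\qquad |\xi_j-\varphi(d_j)|\le\beta .$$

The function $\varphi$ is nondecreasing on $d>0$, and $d_i\ge d_j$. Hence $\xi_i+\xi_j\le2\beta$. If $\mu=0$, the claim follows from (8).

If $\mu>0$, then (6) is tight for $t=\tau$. Subtracting $A_{\tau-1}(w)\le B_{\tau-1}(\lambda)$ and using (11), we obtain

$$2\varphi(d_i)+2\beta\ge|\xi_i|+|\xi_j|\ge\frac{\nu r}{54\,q_\tau}>4\beta .$$

So $\varphi(d_i)>\beta$, which forces $\xi_i<0$ and $\sigma_i=-1$. Then $\sigma_i+\sigma_j\le0$, and the claim again follows from (8).

*Step 3: $u\in Y_n$.* The weights $q_s^2$ decrease and are at most $rq_s$ for $s\ge\tau$. Summation by parts in (10) gives, for $\tau\le t\le n$,

$$\sum_{s=\tau+1}^tq_s^2\big(|\xi_{i_s}|+|\xi_{j_s}|\big)\le\frac\nu{54}\sum_{s=\tau+1}^tq_s^2\le\frac{\nu r}{54}\sum_{s=\tau+1}^tq_s . \tag{12}$$

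Multiplying by $r^2$ and using (11) shows that $A_t(w)-A_\tau(w)\le B_t(\lambda)-B_\tau(\lambda)$. Thus (6) holds for all $t\le n$.

*Step 4: $\lambda$ maximizes $G$ over $\Delta_{n+1}$.* Let $\tau<t\le n+1$. The vector $z_t-z_\tau$ equals $q_\tau^2(e_i+e_j)$ plus a vector supported on the pairs $s$ with $\tau<s\le\min(t,n)$. On pair $s$, its entries have absolute value at most $2q_s^2$. Step 2, (8) and (12) give

$$v^\top(z_t-z_\tau)\le\Big(\frac1{125}+\frac1{27}\Big)N\nu r\sum_{s=\tau}^{t-1}q_s\le\frac{N\nu r}2\sum_{s=\tau}^{t-1}q_s. \tag{13}$$

Take $\lambda'\in\Delta_{n+1}$. Form $\lambda''\in\Delta_\tau$ by moving all mass after position $\tau$ to position $\tau$. If $\lambda'$ is close enough to $\lambda$, then $r(\lambda')+r(\lambda'')\ge r$. Using $1-\sqrt m\ge(1-m)/2$, we get

$$r(\lambda'')^2-r(\lambda')^2\ge\frac{\nu r}2\sum_{s\ge\tau}q_s\big(1-m_s(\lambda')\big)=\frac{\nu r}2\sum_{t>\tau}\lambda'_t\sum_{s=\tau}^{t-1}q_s .$$

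Also $B_t(\lambda')\le B_t(\lambda'')$ for $t\le\tau$. Together with (13), this gives $G(\lambda')\le G(\lambda'')\le G(\lambda)$. So $\lambda$ is a local maximizer of the concave function $G$ on $\Delta_{n+1}$, and hence a global one.

*Step 5: optimality.* Let $u'\in Y_{n+1}$ be represented by $(\lambda',w')$. Feasibility, Step 4 and complementary slackness give

$$v^\top u'\le G(\lambda')+\tilde G(w')\le G(\lambda)+\tilde G(w)=v^\top u .$$

Since $u\in Y_n\subset Y_{n+1}$, the point $u$ minimizes $\Phi$ over both sets. ■

### A.2 The Probability of Stopping

**Lemma 6** *Condition on the first $\tau-1$ pairs, and let $\Phi$ be determined by them. Then (9) holds with probability at least $1/20$.*

**Proof** The numbers $N$ and $r$ depend on the new pair. We construct an exceptional set of indices that does not.

Let $U$ be the set of indices outside the first $\tau-1$ pairs, so that $|U|\ge3L/4$. For each integer $k$ with $0\le k\le2\nu n$, put

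$$\rho_k=4^{k+1}q_\tau^2,\qquad \beta_k=2^k\nu/1000,$$

$$H_k(N')=\{l\in U\setminus J:\ |b_l|>\beta_k(N'+d_l\rho_k)\}\qquad(N'\ge0).$$

For fixed $k$ these sets are nested, and they are empty for large $N'$. Let $H_k$ be the largest of them with at most $\beta_k^{-2}+2$ elements, and let $H=\bigcup_kH_k$. By (3),

$$|H|\le\tfrac43\cdot10^6\nu^{-2}+2(2\nu n+1)\le L/400 .$$

Now draw the pair $(i,j)$. Choose $k$ with $2^k\le r/q_\tau<2^{k+1}$. It lies in the stated range, because $1\le r/q_\tau\le(1-\nu)^{-n}\le2^{2\nu n}$. We have $\rho_k/4\le r^2\le\rho_k$.

For $l\in U\setminus(J\cup\{i,j\})$ we have $u_l=r^2\xi_l$, so (8) gives $b_l=(N+d_lr^2)\xi_l$. If such an index belongs to $H_k(N)$, then $|\xi_l|>\beta_k$. Since $\|\xi\|\le1$, it follows that $|H_k(N)|\le\beta_k^{-2}+2$. Hence $H_k(N)\subset H$.

Therefore, if $i,j\notin J\cup H$, then

$$|b_l|\le\beta_k(N+d_l\rho_k)\le4\beta_k(N+d_lr^2)\le\beta(N+d_lr^2)\qquad(l\in\{i,j\}).$$

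At least a fraction $0.33$ of $U$ lies outside $J\cup H$. Both indices fall there with probability at least $1/10$. Given this event, $d_i\ge d_j$ has probability at least $1/2$ by symmetry. ■

### A.3 The Cost of a Failure of (10)

The next lemma combines the cyclic shift argument of Spitzer (1956) with a truncation estimate of the type in Hsu and Robbins (1947).

**Lemma 7** *Let $Z_1,\dots,Z_K$ be sampled without replacement from a finite population of nonnegative numbers with mean square at most $\delta\le1/4$. Let $S_k=Z_1+\dots+Z_k$. Let $\kappa$ be the first $k$ with $S_k>k$, and put $\kappa=0$ if there is none. Then $\mathbf E\kappa\le45\delta$.*

**Proof** At most one cyclic shift of $(Z_1,\dots,Z_k)$ has its first crossing at time $k$. Indeed, two such shifts would split the cycle into two arcs, each with sum at most its length, contradicting $S_k>k$. By exchangeability,

$$k\,\mathrm{Prob}(\kappa=k)\le\mathrm{Prob}(S_k>k).$$

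Let $Z$ be one draw. Let $\tilde Z=Z$ if $Z\le k$, and $\tilde Z=0$ otherwise. Its mean is at most $\sqrt\delta\le1/2$, its variance is at most $\delta$, and its fourth central moment is at most $\mathbf E\tilde Z^4+\delta^2$. A sum of $k$ independent copies therefore has fourth central moment at most $k\,\mathbf E\tilde Z^4+3k^2\delta^2$.

Sampling without replacement does not increase the expectation of a continuous convex function of the sum (Hoeffding, 1963, Theorem 4). Markov's inequality thus gives

$$\mathrm{Prob}(S_k>k)\le k\,\mathrm{Prob}(Z>k)+\frac{16}{k^3}\mathbf E[Z^4;Z\le k]+\frac{48\delta^2}{k^2}.$$

Sum over $k\ge1$, using $\sum_{k<z}k\le z^2$ and $\sum_{k\ge z}k^{-3}\le3/(2z^2)$ for $z>0$. The result is $\mathbf E\kappa\le\delta+24\delta+79\delta^2\le45\delta$. ■

### A.4 Proof of Proposition 3

Extend the method arbitrarily, so that it specifies a probe after every finite sequence of answers. We reveal the pairs one at a time and keep a list of provisional answers, initially empty. Stage $\tau=1,\dots,n$ proceeds as follows.

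1. Let $\Phi$ be the probe that the method makes after receiving the answers now on the list.
2. Reveal $(i_\tau,j_\tau)$ and compute the answer to $\Phi$ on $Y_\tau$. If (9) holds, append this answer to the list, and store $\tau$ and $\xi$ with it.
3. For each entry on the list, check its inequalities (10) on the indices revealed so far. If some entry fails, delete the earliest failing entry and all entries after it.

After stage $n$, every remaining entry satisfies (9) and (10). Each answers the probe determined by the entries before it. By Lemma 5 and induction, the final list is an initial segment of the true sequence of answers on both $Y_n$ and $Y_{n+1}$. It remains to bound its length.

*Insertions.* The probe at stage $\tau$ depends only on the first $\tau-1$ pairs. By Lemma 6, each stage appends an entry with conditional probability at least $0.05$. Since $n\ge10^4$, the Azuma–Hoeffding inequality shows that at least $0.03n$ entries are appended, except with probability at most $\exp(-2(0.02)^2n)\le\exp(-8)$.

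*Deletions.* Condition on the first $\tau$ pairs. This fixes the vector $\xi$ of stage $\tau$. The later indices are sampled without replacement from at least $3L/4$ coordinates. Apply Lemma 7 to $Z_h=108|\xi_{l_h}|/\nu$, with

$$\delta=\frac{4\cdot108^2}{3\nu^2L}\le1.6\cdot10^{-6}.$$

The resulting $\kappa_\tau$ is the first $k$ at which (10) fails, or zero if it never fails.

Charge each deletion to the earliest failing entry. An entry created at stage $\tau$ can be charged only at stage $\tau+\lceil\kappa_\tau/2\rceil$, with $\kappa_\tau\ge1$. It is then charged for at most $\lceil\kappa_\tau/2\rceil+1\le2\kappa_\tau$ entries. The expected total number of deletions is therefore at most $90\delta n\le1.5\cdot10^{-4}n$. By Markov's inequality, fewer than $0.01n$ entries are deleted, except with probability at most $0.015$.

With probability at least $0.98$, the final list thus has at least $n/50$ entries. ■

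## Appendix B. Proof of Proposition 4

Let $\|\cdot\|_x^*$ be the norm dual to $\|\cdot\|_x$. Put $g=t\nabla f(x)+\nabla\omega(x)$ and $\delta(x,t)=\|g\|_x^*$. We show by induction that $x^k>0$ and $\delta(x^k,t_k)\le1/4$. For $k=0$ this follows from $\nabla\omega(x^0)=0$ and $\|\nabla f(x^0)\|\le2$.

*Consequences of $\delta(x,t)\le1/4$.* Set

$$g'_l=\frac{\sqrt L\,g_l}{L+x_l^{-2}},\qquad g''_l=\frac{x_l^{-1}g_l}{L+x_l^{-2}} .$$

Then $\|g'\|^2+\|g''\|^2\le1/16$, and

$$t\,\partial_lf(x)=\frac{1+g''_l}{x_l}-Lx_l+\sqrt L\,g'_l .$$

Let $D=\|x-x_*\|$. Since $x_*\ge0$ and $\|x_*\|\le1$, convexity gives

$$0\le t\big(f(x)-f_*\big)\le t\nabla f(x)^\top(x-x_*)\le L\big(\tfrac54+\tfrac54D-D^2\big)\le2L .$$

This is the claimed error bound. It also forces $D\le2$. Hence $\|x\|\le3$, and

$$\|\nabla\omega(x)\|_x^*\le\sqrt L\,\|x\|+\sqrt L\le4\sqrt L .$$

*Increasing $t$.* With $\vartheta=1/(17\sqrt L)$ and $t^+=(1+\vartheta)t$,

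$$\delta(x,t^+)=\|(1+\vartheta)g-\vartheta\nabla\omega(x)\|_x^*\le\frac{1+\vartheta}4+\frac4{17}\le\frac12 .$$

*The step.* The new point $x^+=x+h$ satisfies

$$t^+\nabla f(x^+)+\nabla\omega(x)+\nabla^2\omega(x)h=0 .$$

Taking the inner product with $h$ and using the monotonicity of $\nabla f$ gives $\|h\|_x\le\delta(x,t^+)\le1/2$. In particular $x^+>0$. The $l$th entry of $t^+\nabla f(x^+)+\nabla\omega(x^+)$ equals $-h_l^2/(x_l^2x_l^+)$. Therefore

$$\delta(x^+,t^+)\le\Big(\sum_l h_l^4/x_l^4\Big)^{1/2}\le\|h\|_x^2\le\tfrac14 .$$

This completes the induction. ■

## References

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.

A. Ben-Tal, S. Bhadra, C. Bhattacharyya, and A. Nemirovski. Efficient methods for robust classification under uncertainty in kernel matrices. *Journal of Machine Learning Research*, 13:2923–2954, 2012.

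A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. Oracle-based robust optimization via online learning. *Operations Research*, 63:628–638, 2015.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113:1–14, 2008.

A. Ene, T. D. Nguyen, and A. Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729, 2025.

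W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

P. L. Hsu and H. Robbins. Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci. USA*, 33:25–31, 1947.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24:381–406, 2009.

A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10:451–463, 1994.

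Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185:1–35, 2021.

A. Rakotomamonjy, F. Bach, S. Canu, and Y. Grandvalet. SimpleMKL. *Journal of Machine Learning Research*, 9:2491–2521, 2008.

J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 40:59–93, 1988.

R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82:323–339, 1956.

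M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

Q. Tran-Dinh, A. Kyrillidis, and V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.*, 24:1718–1745, 2014.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.
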